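# The information in the Fourier phases of log-concave textures: from an exact formula to a π/4 law

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier phases of an image are widely held to carry its higher-order statistics, and recent theory of learning from phases uses data models in which this holds by construction. We compute how much information the phases of a texture actually carry. Our textures are obtained by applying arbitrary filters to a fixed number of stationary log-concave source fields. The sources are either independent with finite Fisher information, or interact through a smooth, strongly convex potential. This includes convolutional sparse coding with Laplace sources, with any positive power spectrum.

For images with $N$ pixels, we prove a variational formula, exact up to $o(N)$, for the Kullback–Leibler divergence between the phases of the texture and those of Gaussian noise. It equates the phases with a copy of the whole image seen through coloured Gaussian noise, less an explicit cost. Consequently, to leading order, the phases hold at most a fraction $\pi/4$ of the non-Gaussian information. For one channel of independent, weakly non-Gaussian sources with leading cumulant of order four, the fraction tends to $(\pi/4)^4\approx38\%$. In the strongly convex case we also identify the optimal error of reconstruction from the phases. The formula is of replica-symmetric type, but it holds for the deterministic Fourier transform.

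## 1 Introduction

An image stays recognisable when its Fourier amplitudes are replaced and its phases are kept [2]. Since the amplitudes determine the covariance of a translation-invariant image, it is customary to attribute the remaining structure to the phases [3]. This division matters for the theory of neural networks, which learn pair-wise statistics before higher-order ones [4] and whose predictions can follow the phases of their internal representations [5].

Ricci, Merger and Goldt [1] made the division the basis of a theory of learning. They perturb one phase of a Gaussian field, leave the amplitudes untouched, and study how long stochastic gradient descent (SGD) takes to tell the result from Gaussian noise with the same covariance. They also train networks on real textures whose amplitudes have been flattened or replaced. They leave open the information-theoretic limits of learning from phases, and the extension to other texture models.

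Both questions lead to a more basic one: how much of a texture is in its phases? In the model of [1], all of the non-Gaussian information is. In a texture built from local features, a single Fourier coefficient is nearly Gaussian, and the information lies in a very large number of weak couplings between modes. The likelihood of the phases is then an integral over about $N/2$ unobserved amplitudes.

Our **first main contribution** is to evaluate the information in this likelihood for the log-concave textures of Definition 1 (Theorem 2). The textures need not be close to Gaussian. Our **further main contributions** are the following, all to leading order in $N$.

- The phases of these textures are at least as informative as the whole image observed at signal-to-noise ratio $\pi/(4-\pi)$. They never hold more than a fraction $\pi/4$ of its non-Gaussian information (Section 4).
- For one channel of independent sources that are weak, bounded perturbations of a Gaussian, the fraction tends to $(\pi/4)^m$, where $m\ge3$ is the order of the leading cumulant. Most of the information is then lost with the amplitudes (Section 4).
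- For smooth, strongly convex potentials, the best reconstruction of the whitened image from its phases has the error of an equivalent denoising problem (Section 5).

The main technical step is a central limit theorem for posteriors: given noisy observations of the other modes, a typical Fourier coefficient is conditionally Gaussian with a deterministic variance. There is no random matrix to average over, so we derive this from translation-invariance.

### Further related works

**Statistics of Fourier phases.** The closest work is that of Matsubara [7], who expands the joint law of the amplitudes and phases of a non-Gaussian field in inverse powers of the volume. That expansion is formal, and it does not evaluate the entropy of all the phases together. Uniqueness theorems for phase-only reconstruction [8] use a support constraint, which we do not have. The number $\pi/4$ is the squared correlation between a complex Gaussian $Z$ and $Z/|Z|$, and is classical in the theory of limiters [9].

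**Replica formulas.** The mutual information of generalised linear models is known rigorously for i.i.d. matrices [10]. For rotationally invariant matrices it was predicted in [11] and proved in special cases [12, 13]. Universality theorems cover iterative algorithms and convex regression for structured matrices with random signs [14, 15]. To our knowledge, no such information formula was known for a non-linear observation of the plain Fourier transform of a non-Gaussian field.

**Methods.** We borrow the matching of variances from expectation-consistent inference [16], the mode-by-mode replacement of channels from area theorems [18], and the choice of path from adaptive interpolation [17]. Studying a convex problem through an algorithm that solves it is also an established idea, see [15].

## 2 The texture model

### 2.1 Amplitudes, phases and three divergences

Images are real functions on $\mathbb G=(\mathbb Z/\ell\mathbb Z)^d$, with $d$ fixed and $N=\ell^d\to\infty$. We write $\hat x$ for the unitary discrete Fourier transform. The set $K$ contains one frequency from each pair $\{k,-k\}$ with $k\ne-k$. We discard the remaining modes, of which there are at most $2^d$.

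For a stationary image with spectrum $\lambda_k=\mathbb E|\hat x(k)|^2>0$, the whitened coefficients are
$$X_k=\hat x(k)/\sqrt{\lambda_k}=\rho_ke^{i\varphi_k},\qquad k\in K.$$
For Gaussian noise with the same covariance, they are i.i.d. standard complex Gaussians $\mathcal{CN}(0,1)$. The non-Gaussian information in the image, and in its phases, is therefore
$$\mathcal D_{\rm img}=\mathrm{KL}\big(X\,\|\,\mathcal{CN}(0,1)^{\otimes K}\big),\qquad \mathcal D_{\rm ph}=\mathrm{KL}\big(\varphi\,\|\,\mathrm{Unif}^{\otimes K}\big).$$

These quantities govern the task of telling texture from noise. By Stein's lemma [23], the best test on $n$ images has false-alarm probability $e^{-n\mathcal D_{\rm img}+o(n)}$ at fixed power. If the amplitudes are flattened, or replaced by independent ones that do not depend on the class, the exponent becomes $\mathcal D_{\rm ph}$.

We will compare the phases with a noisy copy of the image. Given signal-to-noise ratios $\gamma\in[0,\infty)^K$ and i.i.d. $W_k\sim\mathcal{CN}(0,1)$, set
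$$Y^\gamma_k=\sqrt{\gamma_k}X_k+W_k,\qquad \mathcal D(\gamma)=\mathrm{KL}\Big(Y^\gamma\,\Big\|\,\bigotimes_k\mathcal{CN}(0,1+\gamma_k)\Big).$$
A scalar in place of $\gamma$ denotes a constant profile.

### 2.2 Log-concave textures

**Definition 1.** A *log-concave texture* is $x=\sum_{a=1}^Ah_a*s_a$, where the $h_a$ are real filters such that $\lambda_k>0$ on $K$, and the sources $s\in\mathbb R^{A\times\mathbb G}$ satisfy one of the following.

- **(I) Independent sources.** The $s_a(u)$ are independent with densities $p_a$. Each $p_a$ is log-concave, with mean zero, variance one and finite Fisher information. We set $J=\max_a\int (p_a')^2/p_a$.
- **(R) Regular interacting sources.** The field $s$ has density $e^{-V}$, where $V\in C^3$ is translation-invariant and, for all $s$ and $b$,
$$L^{-1}\preceq\nabla^2V(s)\preceq L,\qquad\|\nabla^3V(s)[b,\cdot,\cdot]\|_{\rm op}\le L\|b\|_\infty .$$
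We set $J=L^2$.

The parameters $A$, $p_a$ and $L$ are fixed. The filters and $V$ may depend on $N$, and all error terms are uniform in them.

Case (I) includes the convolutional form of sparse coding [6] with Laplace sources, for which $J=2$. Case (R) includes the Markov random fields $V(s)=|s|^2/2+\sum_uU(s|_{u+\Lambda})$, where $\Lambda$ is a fixed window and $U$ is convex and $C^3$ with bounded second and third derivatives. An invertible filter applied to $x$ changes none of the three divergences, so power-law spectra are covered.

## 3 An exact formula for the phase information

The formula involves one universal function. Let $\rho$ have the Rayleigh density $2\rho e^{-\rho^2}$ and let $z\sim\mathcal N(0,1)$ be independent of it. Define
$$I_\rho(r)=I\big(\rho;\sqrt{2r}\,\rho+z\big),\qquad g(\gamma,r)=I_\rho(r)-\log\Big(1+\frac r{1+\gamma}\Big),\qquad c(\gamma)=\max_{r\ge0}g(\gamma,r).$$
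The cost $c$ is non-negative, and it vanishes up to
$$\gamma_0=\frac{\pi}{4-\pi}\approx3.66 .$$

**Theorem 2.** *For every log-concave texture,*
$$\boxed{\;\mathcal D_{\rm ph}=\max_{\gamma\in[0,\infty)^K}\Big\{\mathcal D(\gamma)-\sum_{k\in K}c(\gamma_k)\Big\}+o(N),\;}\tag{1}$$
*and the maximum is attained in $[\gamma_0,J\gamma_0]^K$.*

*In case (I) with $A=1$ and source density $p$, along prime side lengths $\ell$,*
$$\lim_{N\to\infty}\frac{\mathcal D_{\rm ph}}N=\max_{\gamma\ge0}\Big\{D_p(\gamma)-\frac{c(\gamma)}2\Big\},\tag{2}$$
*where $D_p(\gamma)=\mathrm{KL}\big(\sqrt\gamma\,s+z\,\|\,\mathcal N(0,1+\gamma)\big)$ for a scalar $s\sim p$.*

*Sketch of the proof.* We observe a fraction $t$ of the modes through their phases and the others through Gaussian channels. The *cavity law* of $X_k$ is its law given the observations at the other frequencies. Suppose it is Gaussian with a deterministic variance $1/(1+r_k)$. Switching mode $k$ from the Gaussian channel to its phase then lowers the divergence by $g(\gamma_k,r_k)$. If $\gamma$ is optimised at each $t$, the first-order conditions force $g(\gamma_k,r_k)=c(\gamma_k)$. Integrating over $t$ gives (1).

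To show that cavity laws are Gaussian, we sample the posterior with a bounded number of Langevin steps. These use non-linearities in pixel space, and in Fourier space at frequencies other than $k$. We back-propagate the coefficient $X_k$ through the steps. By translation-invariance, the back-propagated vector is on average a plane wave of frequency $k$, and by induction it fluctuates by about $N^{-1/2}$ in any fixed direction. It thus gives little weight to every single non-linearity, and a second-order Poincaré inequality yields Gaussianity. The full proof is in Appendices A–C. ∎

## 4 The phases hold at most π/4 of the information

**Corollary 3.** *For every log-concave texture:*

1. $\mathcal D(\gamma_0)-o(N)\le\mathcal D_{\rm ph}\le\mathcal D(J\gamma_0)+o(N)$.
2. $\mathcal D_{\rm ph}\le\frac\pi4\,\mathcal D_{\rm img}+o(N)$.

*Moreover:*

3. *Let $A=1$, with i.i.d. sources distributed as $\eta\xi+\sqrt{1-\eta^2}\,z$. Here $\xi$ is bounded, centred, of unit variance and independent of $z$. If $m$ is the order of its first non-zero cumulant beyond the variance, then*
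$$\lim_{\eta\to0}\limsup_{N\to\infty}\Big|\frac{\mathcal D_{\rm ph}}{\mathcal D_{\rm img}}-\Big(\frac\pi4\Big)^m\Big|=0 .$$

We prove this in Appendix D. The first statement quantifies the importance of phase. For any convolutional dictionary with Laplace sources, the phases are worth a view of the whole image at a signal-to-noise ratio between 5.6 and 8.7 dB.

The other two statements limit it. In the setting of the third, the phases keep about 48% of the information if $m=3$ and about 38% if $m=4$. Flattening the amplitudes thus does more than whiten the data.

**Remark 4.** Call a law $\mathbb Q$ a *pure phase model* if its whitened amplitudes are i.i.d. Rayleigh and independent of its phases, as in [1]. By the chain rule, a log-concave texture $\mathbb P$ satisfies
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathcal D_{\rm img}-\mathcal D_{\rm ph}\ge(1-\tfrac\pi4)\,\mathcal D_{\rm img}-o(N)$$
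for every such $\mathbb Q$, however its phases are distributed. Pure phase models themselves have $\mathcal D_{\rm ph}=\mathcal D_{\rm img}$, so some assumption on the texture is needed for the $\pi/4$ bound.

## 5 Reconstruction from the phases

The same noise profile describes reconstruction. Write $\operatorname{mmse}(X|T)=\mathbb E|X-\mathbb E[X|T]|^2$. Call a sequence of profiles *asymptotically optimal* if it attains the maximum in (1) up to $o(N)$.

**Theorem 5.** *In case (R), every asymptotically optimal sequence of profiles satisfies*
$$\operatorname{mmse}(X|\varphi)\le\operatorname{mmse}(X|Y^\gamma)+o(N),$$
*and equality holds for at least one such sequence.*

The proof is in Appendix D. For a Gaussian image the error is $1/(1+\gamma_0)=1-\pi/4$ per mode, which is the variance of a Rayleigh amplitude. For a texture, the other phases also help to predict each amplitude, and Theorem 5 says by how much.

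## 6 Conclusions and future perspectives

For log-concave textures, we reduced the information in the phases to the information in a noisy image, which is the object that denoisers and diffusion models work with. This gives the optimal error exponent of any phase-only test against Gaussian noise. It also shows that higher-order information cannot be assigned to the phases alone. Since the exponent is unchanged by filtering, the benefit of a power-law spectrum observed in [1] is, in this setting, a property of the learner rather than of the available information.

Our results concern optimal inference and do not describe the dynamics of SGD. They also leave out sources with tails heavier than exponential, for which the posterior is no longer log-concave. Whether (1) holds for such sources, and what replaces it when both classes are non-Gaussian, remain open.

## Appendix A. Preliminaries

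### A.1 Notation and standard facts

Constants $C$ never depend on $N$. For a law $\mu$ on $\mathbb C\cong\mathbb R^2$, we write $m_j(\mu)=\int|z|^j d\mu$ and $\mathsf J(\mu)=\frac14\int|\nabla\mu|^2/\mu$. The Cramér–Rao bound reads $\operatorname{Var}(\mu)\,\mathsf J(\mu)\ge1$. We use four standard facts.

**(F1)** [20, 21] Let $Y=\sqrt\gamma Z+W$ be a complex vector channel, with $W$ independent of $(Z,T)$. Then $\partial_\gamma I(Z;Y|T)=\operatorname{mmse}(Z|Y,T)$. The derivative of this error is $-2\,\mathbb E\operatorname{tr}\Sigma^2$, where $\Sigma$ is the posterior covariance in real coordinates.

**(F2)** [22] A density on a convex set whose potential has Hessian at least $\kappa$ has covariance at most $1/\kappa$. Marginals of log-concave laws are log-concave. By the comparison of moments for log-concave laws, $\mathbb E|X_k|^4\le B$ for an absolute constant $B$.

**(F3)** [24] For a standard Gaussian vector $\omega$ and $q\ge2$, we have $\|F(\omega)-\mathbb EF\|_{L^q}\le C_q\||\nabla F|\|_{L^q}$.

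**(F4)** [19] For $F\in C^2$, the total variation distance between $F(\omega)$ and the Gaussian with the same mean and variance is at most
$$C\,(\mathbb E\|\nabla^2F\|_{\rm op}^4)^{1/4}(\mathbb E|\nabla F|^4)^{1/4}/\operatorname{Var}F .$$

### A.2 The Rayleigh channel

**Lemma A.1.** *The function $g(\gamma,\cdot)$ has a unique maximiser $r_*(\gamma)$, which is continuous in $\gamma$. It vanishes for $\gamma\le\gamma_0$, and $r_*(\gamma)\ge\gamma/\gamma_0-1$. Moreover,*
$$c'(\gamma)=\frac1{1+\gamma}-\frac1{1+\gamma+r_*(\gamma)},\qquad I_\rho(r)\ge\Big(1-\frac\pi4\Big)\log(1+r).$$

*Proof.* By (F1), $M=I_\rho'$ is the mean posterior variance of $\rho$. We have $M(0)=1-\pi/4=1/(1+\gamma_0)$ and $M'=-2\,\mathbb E[\operatorname{Var}(\rho|\cdot)^2]$. The posterior potential has curvature at least $2(1+r)$. Hence (F2) and Jensen's inequality give
$$-\frac{M}{1+r}\le M'\le-2M^2 .$$
The left inequality gives $M(r)\ge M(0)/(1+r)$, and so the bound on $I_\rho$.

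Set $\Gamma(r)=1/M(r)-1-r$. Then $\Gamma(0)=\gamma_0$, $\Gamma'\ge1$ and $\Gamma(r)\le\gamma_0(1+r)$. The derivative $\partial_rg=M(r)-1/(1+\gamma+r)$ has the sign of $\gamma-\Gamma(r)$. Thus $r_*=0$ below $\gamma_0$ and $r_*=\Gamma^{-1}$ above it. The envelope theorem gives $c'$. ∎

### A.3 Regularity of cavity laws

Write $X_k=\langle f_k,s\rangle$, where $f_k$ is a complex plane wave of frequency $k$ in each source field. The vectors $\operatorname{Re}f_k$ and $\operatorname{Im}f_k$, $k\in K$, are mutually orthogonal, with norms $|f_k|/\sqrt2$.

In case (I), $|f_k|=1$. In case (R), the Fisher matrix of $s$ is $\mathbb E\nabla^2V\preceq L$. So $L^{-1}\preceq\operatorname{Cov}(s)\preceq L$ by Cramér–Rao and (F2), and $|f_k|^2\in[L^{-1},L]$.

**Lemma A.2.** *Let $T$ consist of a Gaussian observation of $X_k$ at signal-to-noise ratio $\nu\ge0$, and of the output of any independent channel with input $(X_l)_{l\ne k}$. Let $\mu$ be the law of $X_k$ given $T$. Then*
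$$\mathbb E\,\mathsf J(\mu)\le J+\nu,\qquad\frac1{J+\nu}\le\operatorname{mmse}(X_k|T)\le\frac1{1+\nu}.$$

*Proof.* Moving $s$ by $2\operatorname{Re}f_k/|f_k|^2$ shifts $\operatorname{Re}X_k$ by one and leaves the other coordinates of $X$ unchanged. The same holds for the imaginary part. Both vectors have squared norm $2/|f_k|^2$, so the scores of $s$ along them have total second moment at most $4J$.

The Gaussian observation adds an uncorrelated score of second moment $4\nu$. The score of $\mu$ is a conditional expectation of the sum, which proves the first bound. The lower bound on the error follows from Cramér–Rao and Jensen's inequality, and the upper bound from linear estimation. ∎

For $Z\sim\mu$ and an independent $W\sim\mathcal{CN}(0,1)$, define
$$\mathsf P_\sigma(\mu)=\mathrm{KL}\big(\arg(Z+\sigma W)\,\|\,\mathrm{Unif}\big),$$
$$\mathsf I_\gamma(\mu)=I(Z;\sqrt\gamma Z+W),\qquad\mathsf M_\gamma(\mu)=\operatorname{mmse}(Z|\sqrt\gamma Z+W).$$

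**Lemma A.3.**

*(a) Let $\mu$ be random, with $\mathbb Em_2(\mu)\le1$ and $\mathbb E\mathsf J(\mu)\le\bar J$. For $\sigma\in[0,1]$ we have $\mathbb E\mathsf P_\sigma(\mu)\le C$ and $\mathbb E|\mathsf P_\sigma(\mu)-\mathsf P_0(\mu)|\le\epsilon_{\bar J}(\sigma)$. Both bounds depend only on $\bar J$ and $\sigma$, the first uniformly in $\sigma$, and $\epsilon_{\bar J}(\sigma)\to0$ as $\sigma\to0$.*

*(b) Fix $\sigma>0$ and a compact range of $\gamma>0$. Each $\mathsf F\in\{\mathsf P_\sigma,\mathsf I_\gamma,\mathsf M_\gamma\}$ is bounded by $C(1+m_2)$ and is jointly continuous in $\gamma$ and $\mu$, for the Wasserstein distance $\mathcal W_2$. For every $\epsilon>0$ there is $C_\epsilon$ such that random laws with $\mathbb Em_4\le B$ satisfy*
$$|\mathbb E\mathsf F(\mu)-\mathbb E\mathsf F(\mu')|\le\epsilon+C_\epsilon\,\mathbb E\mathcal W_2^2(\mu,\mu').$$

*Proof.* (a) The density $f$ of $\arg Z$ satisfies $\int|f'|\le\int|z||\nabla\mu|$. By Cauchy–Schwarz,
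$$\sup f\le\frac1{2\pi}+2\sqrt{m_2(\mu)\mathsf J(\mu)}.\tag{A.1}$$
Adding $\sigma W$ raises $m_2$ by at most one and does not raise $\mathsf J$. It moves $\mu$ in $L^1$ by at most $\sigma\int|\nabla\mu|\le2\sigma\sqrt{\mathsf J}$. So $\mathsf P_\sigma\to\mathsf P_0$ uniformly on sets where $m_2+\mathsf J$ is bounded. By (A.1), $\mathsf P_\sigma\le C\log(2+m_2+\mathsf J)$, which is uniformly integrable.

(b) The output densities and the numerator of the posterior mean are integrals of bounded continuous functions against $\mu$. Along a $\mathcal W_2$-convergent sequence they converge pointwise, the densities stay bounded, and second moments are uniformly integrable. This gives the continuity of $\mathsf I_\gamma$ and $\mathsf M_\gamma$.

The angular densities converge in $L^1$ and obey (A.1) with $\mathsf J\le\sigma^{-2}$. This gives the continuity and the growth bound for $\mathsf P_\sigma$. Also $\mathsf I_\gamma\le\gamma m_2$ and $\mathsf M_\gamma\le m_2$. The last claim follows because sublevel sets of $m_4$ are $\mathcal W_2$-compact and $m_2^2\le m_4$. ∎

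## Appendix B. Cavity laws are Gaussian

Throughout this appendix we assume (R).

### B.1 The interpolating observations

Fix $\sigma,\theta\in(0,1)$ and $\nu\in[0,1]$. Every mode receives a side observation $Y_k'=\sqrt\nu X_k+W_k'$; we need $\nu>0$ only for Theorem 5. Given $t\in[0,1]$ and a profile $\gamma$, each mode also receives an independent *type* and a main observation:

| type | probability | main observation |
|---|---|---|
| erased | $\theta$ | none |
| phase | $(1-\theta)t$ | $\arg(X_k+\sigma W_k)$ |
| Gaussian | $(1-\theta)(1-t)$ | $\sqrt{\gamma_k}X_k+W_k$ |

The cavity law $\mu_k$ is the law of $X_k$ given $Y'$ and the types and main observations at all $l\ne k$. Put $v_k=\mathbb E\operatorname{Var}(\mu_k)$. Let $\mu^v$ be the random law $\mathcal{CN}(\sqrt{1-v}\,Z,v)$, with $Z\sim\mathcal{CN}(0,1)$. Define
$$e_k=\sum_{\mathsf F\in\{\mathsf P_\sigma,\mathsf I_{\gamma_k},\mathsf M_{\gamma_k}\}}\big|\mathbb E\mathsf F(\mu_k)-\mathbb E\mathsf F(\mu^{v_k})\big| .$$

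**Proposition B.1.** *For each fixed $\bar\gamma$, we have $\sum_ke_k=o(N)$, uniformly in $t\in[0,1]$ and $\gamma\in[\gamma_0,\bar\gamma]^K$.*

### B.2 A central limit theorem for equivariant circuits

For a collection of fields $b\in\mathbb R^{A'\times\mathbb G}$, set
$$\|b\|_{(k)}=\|b\|_\infty+\max_{l\ne\pm k}|\hat b(l)| .$$
Let $H_k$ be the subspace of collections supported on the frequencies $\pm k$.

A *$k$-flat circuit* starts from a standard Gaussian $y_0=\omega\in\mathbb R^{A'\times\mathbb G}$ and computes $y_j=\Psi_j(y_{j-1})$ for $j\le S$. Each $\Psi_j$ is $C^2$, commutes with translations, and satisfies everywhere
$$\|\nabla\Psi_j\|_{\rm op}\le C,\qquad\|\nabla^2\langle b,\Psi_j\rangle\|_{\rm op}\le C\|b\|_{(k)}\quad\text{for all }b.\tag{B.1}$$

**Lemma B.2.** *Fix $A'$, $S$ and $C$. The projection of $y_S$ on $H_k$ is within $o(1)$ of a Gaussian law in bounded-Lipschitz distance, uniformly over $k\in K$ and over $k$-flat circuits.*

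*Proof.* Write $Z\prec N^{-1/2}$ if $\|Z\|_{L^q}\le C_{q,\epsilon}N^{-1/2+\epsilon}$ for all $q$ and all $\epsilon>0$. Take a unit vector $w\in H_k$ and let $F=\langle w,y_S\rangle$. Let $G_j(\omega)$ be the Jacobian of $y_S$ with respect to $y_j$, and put $b_j=G_j^\top w$. We prove by downward induction that
$$\|\nabla_\omega b_j\|_{\rm op}\prec N^{-1/2}.\tag{B.2}$$
This is trivial for $j=S$. Assume it for some $j\ge1$.

For a translation $\tau$ we have $G_j(\tau\omega)=\tau G_j(\omega)\tau^{-1}$. Hence $\mathbb EG_j^\top$ commutes with translations and preserves $H_k$. So $\mathbb Eb_j$ is a vector of bounded norm in $H_k$, and $\|\mathbb Eb_j\|_{(k)}\le CN^{-1/2}$.

By (F3) and (B.2), $\langle a,b_j-\mathbb Eb_j\rangle\prec N^{-1/2}$ uniformly over deterministic unit vectors $a$. Since $q$ is arbitrary, the same bound holds for the maximum over the $O(N)$ pixel and Fourier basis vectors. Therefore $\|b_j\|_{(k)}\prec N^{-1/2}$.

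Now differentiate $b_{j-1}=\nabla\Psi_j(y_{j-1})^\top b_j$. Using (B.1) and $\|\nabla_\omega y_{j-1}\|_{\rm op}\le C$, we get
$$\|\nabla_\omega b_{j-1}\|_{\rm op}\le C\|\nabla_\omega b_j\|_{\rm op}+C\|b_j\|_{(k)}\prec N^{-1/2}.$$
This proves (B.2).

Since $\nabla F=b_0$, we have $|\nabla F|\le C$ and $\|\nabla^2F\|_{\rm op}\prec N^{-1/2}$. The projection of $y_S$ has bounded dimension and covariance, and it is centred by translation-invariance. Along any subsequence on which its covariance converges, each linear form has either vanishing variance or, by (F4), a Gaussian limit. The Cramér–Wold theorem concludes the proof. ∎

### B.3 Sampling the posterior with a circuit

Let $O$ denote all the types and observations.

**Lemma B.3.** *Fix an integer $R$ and $\epsilon>0$. There are fields $s^1,\dots,s^R$, conditionally i.i.d. with the law of $s$ given $O$, and fields $\tilde s^1,\dots,\tilde s^R$, such that:*

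- *$\mathbb E|s^j-\tilde s^j|^2\le\epsilon N$ for each $j$;*
- *for each $k$, conditionally on $k$ being erased, $(\tilde s^j)_j$ has the law of some of the output fields of a $k$-flat circuit.*

*The parameters $A',S,C$ of these circuits do not depend on $N,k,t,\gamma$.*

*Proof.* Subtracting a constant field changes no $X_k$, so assume $\mathbb Es=0$. Then $\mathbb E|s|^2\le CN$ and $|\nabla V(0)|^2\le CN$. Realise $W_k$, $W_k'$ and further variables $\zeta_k$ as Fourier coefficients of independent white-noise fields. Let the type of $k$ be determined by which of three intervals contains $|\zeta_k|^2$.

*The posterior.* At a point $s'$ with coefficients $z_k=\langle f_k,s'\rangle$, the posterior potential is
$$V(s')+\sum_k|Y_k'-\sqrt\nu z_k|^2+\sum_kU_k(z_k).$$
Here $U_k=0$ for an erased mode, and $U_k(z)=|Y_k^\gamma-\sqrt{\gamma_k}z|^2$ for a Gaussian one. For a phase mode with observed angle $\phi$,
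$$U_k(z)=-\log\int_0^\infty\rho\,e^{-|z-\rho e^{i\phi}|^2/\sigma^2}d\rho .$$
This is convex by (F2). Its Hessian is at most $2/\sigma^2$, as for any Gaussian convolution.

Write $\nabla U_k(z)=\beta_k(z,X_k,W_k,\zeta_k)$. This function commutes with a simultaneous rotation of its four arguments. It has a bounded $z$-derivative and satisfies $|\beta_k|\le C(1+|z|+|X_k|+|W_k|)$. It is smooth except where $X_k+\sigma W_k=0$ or $|\zeta_k|^2$ is at an interval endpoint.

We make four approximations in turn, each with mean square error a small multiple of $N$.

*Step 1: Langevin dynamics.* Run $R$ Langevin diffusions for the posterior, with independent Brownian motions, all started at the true field $s$. Given $O$, the field $s$ is a posterior sample. So each diffusion has the prior as its unconditional law at all times.

Run $R$ further diffusions with the same Brownian motions, started at conditionally independent posterior samples. Call their values at time $T$ the $s^j$. By strong convexity, corresponding diffusions differ at time $T$ by at most $Ce^{-2T/L}N$ in mean square. Fix $T$ large.

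*Step 2: cut-offs.* In the first family of diffusions, replace $\beta_k$ by
$$\tilde\beta_k=\beta_k\,\chi(\delta z)\,\chi_\delta(X_k,W_k,\zeta_k).$$
Both cut-offs are smooth, rotation-invariant and take values in $[0,1]$. The first equals one on the unit disc and vanishes outside the disc of radius two. The second vanishes within $\delta$ of the singular set, and wherever $\max(|X_k|,|W_k|)\ge2/\delta$. It equals one at distance at least $2\delta$ from that set, provided $\max(|X_k|,|W_k|)\le1/\delta$.

The first and second derivatives of $\tilde\beta_k$ are bounded by $C_\delta$, while its $z$-derivative is bounded independently of $\delta$.

Along the original diffusions, $\beta_k$ has a bounded fourth moment. The variables $X_k+\sigma W_k$ and $|\zeta_k|^2$ have bounded densities. Hence $\mathbb E|\beta_k-\tilde\beta_k|^2\to0$ uniformly as $\delta\to0$. By Grönwall's inequality, the replacement costs $C_T\,o_\delta(1)N$. Fix $\delta$ small.

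*Step 3: the true field.* The modified diffusions depend on $s$ in a Lipschitz way, with a constant independent of $N$. Replace $s$ by the value at time $T_0$ of the Langevin diffusion for $V$ started at zero. By strong convexity, the two can be coupled, independently of the other noise, with mean square error $Ce^{-2T_0/L}N$. Fix $T_0$ large.

*Step 4: discretisation.* Replace all these diffusions by their Euler schemes with step $\Delta$. The drifts have dimension-free Lipschitz constants and mean square $O(N)$, so this costs $C\Delta N$. Fix $\Delta$ small, and call the outputs $\tilde s^j$.

These outputs are computed from a bounded number of white-noise fields in a bounded number of translation-equivariant steps. Each step combines three kinds of term, whose contributions to $\nabla^2\langle b,\Psi\rangle$ are as follows.

- Bounded linear maps contribute zero.
- The gradient $\nabla V$ contributes at most $C\|b\|_\infty$, by (R).
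- The terms $\tilde\beta_l$ contribute a matrix that is block-diagonal in frequency, with blocks of norm at most $C|\hat b(l)|$.

Deleting the term $l=k$ therefore gives a $k$-flat circuit, whose outputs $\tilde s^j$ do not depend on $\zeta_k$. When $k$ is erased we have $\tilde\beta_k\equiv0$, so the deletion changes nothing. ∎

### B.4 Proof of Proposition B.1

Conditionally on $k$ being erased, $(\langle f_k,s^j\rangle)_{j\le R}$ has law $\mathbb E\mu_k^{\otimes R}$. By orthogonality of the $f_k$,
$$\theta\sum_k\mathbb E\big[\,|\langle f_k,s^j-\tilde s^j\rangle|^2\;\big|\;k\text{ erased}\big]\le C\epsilon N .$$
Let $d_R(\mu)$ be the bounded-Lipschitz distance from $\mathbb E\mu^{\otimes R}$ to the closed set of possibly degenerate Gaussian laws. Lemmas B.2 and B.3, with $N\to\infty$ and then $\epsilon\to0$, give $\sum_kd_R(\mu_k)=o(N)$ for every $R$. The same then holds for $d_\infty=\sum_R2^{-R}d_R$.

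Let $\mathcal P$ be the set of laws of random measures $\mu$ whose conditionally i.i.d. samples $Z_1,Z_2,\dots$ satisfy
$$\mathbb EZ_1=\mathbb EZ_1^2=\mathbb EZ_1Z_2=0,\qquad\mathbb E|Z_1|^2=1,\qquad\mathbb E|Z_1|^4\le B .$$
This set is compact for weak convergence over the $\mathcal W_2$ space. It contains the law of $\mu_k$. Indeed, that law is invariant under the rotations $e^{2\pi ik\cdot u/\ell}$, and one of them has square different from one because $k\ne-k$.

Suppose that $d_\infty=0$ at a point of $\mathcal P$. Then $(Z_j)$ is an exchangeable circular Gaussian sequence with unit variance and $\mathbb EZ_1\bar Z_2=1-v$, where $v=\mathbb E\operatorname{Var}(\mu)$. By uniqueness in de Finetti's theorem, $\mu$ has the law of $\mu^v$.

By Lemma A.3(b), $e_k$ is the value of a fixed continuous function on the compact set $\mathcal P\times[\gamma_0,\bar\gamma]$. We have shown that it vanishes wherever the continuous function $d_\infty$ does. So $e_k\le\epsilon+C_\epsilon d_\infty(\mu_k)$ for every $\epsilon>0$. Summing over $k$ completes the proof. ∎

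## Appendix C. Proof of Theorem 2

In case (R) we prove a version with side information. Let $\mathcal D_{\rm ph}^\nu$ and $\mathcal D^\nu(\gamma)$ be the expected divergences of the laws of $\varphi$ and $Y^\gamma$ given $Y'$, from the same reference measures as before. Put
$$\mathcal V^\nu=\sup_\gamma\Big\{\mathcal D^\nu(\gamma)-\sum_kc(\gamma_k)\Big\}.$$
We show that, for fixed $\nu\in[0,1]$,
$$\mathcal D_{\rm ph}^\nu=\mathcal V^\nu+o(N).\tag{C.1}$$
In case (I) we take $\nu=0$.

We repeatedly use the chain rule. If $\mu$ is the law of $X_k$ given the other observations, then adding an observation of mode $k$ raises the expected divergence by
$$\mathbb E\mathsf P_\sigma(\mu)\ \ \text{(phase)},\qquad\log(1+\gamma_k)-\mathbb E\mathsf I_{\gamma_k}(\mu)\ \ \text{(Gaussian)}.\tag{C.2}$$
Let $\bar J=J+\nu$. Below, $J$ enters only through Lemma A.2.

**Step 1: the range of $\gamma$.** By (C.2), (F1) and Lemma A.1, the derivative in $\gamma_k$ of the expression defining $\mathcal V^\nu$ is
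$$\frac1{1+\gamma_k+r_*(\gamma_k)}-\operatorname{mmse}(X_k|Y^\gamma,Y').$$
By Lemma A.2, the error lies between $1/(\bar J+\gamma_k)$ and $1/(1+\gamma_k)$. So the derivative is non-negative for $\gamma_k\le\gamma_0$ and non-positive for $\gamma_k\ge\bar J\gamma_0$. The supremum is thus attained in $\mathcal B=[\gamma_0,\bar J\gamma_0]^K$. We may enlarge $\bar J$, and so assume $\bar J>1$ from now on.

**Step 2: softening the phases.** Let $\mathcal D^{\nu,\sigma}_{\rm ph}$ be defined with $\arg(X_k+\sigma W_k)$ in place of $\varphi_k$. Replace the phases one at a time. Then (C.2) and Lemmas A.2 and A.3(a) give
$$|\mathcal D^{\nu,\sigma}_{\rm ph}-\mathcal D^\nu_{\rm ph}|\le\epsilon_{\bar J}(\sigma)N .\tag{C.3}$$

**Step 3: interpolation in case (R).** Let $\mathcal K(t,\gamma)$ be the expected divergence of the main observations of Section B.1, given the types and $Y'$, from the product of their reference measures. It is a polynomial in $t$ and $\theta$, with coefficients that are $C^1$ in $\gamma$. Both increments in (C.2) are bounded, so
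$$\mathcal K(0,\gamma)=\mathcal D^\nu(\gamma)+O(\theta N),\qquad\mathcal K(1,\gamma)=\mathcal D_{\rm ph}^{\nu,\sigma}+O(\theta N).$$
Define
$$\Phi(t,\gamma)=\mathcal K(t,\gamma)-(1-\theta)(1-t)\sum_kc(\gamma_k),\qquad\Phi_*(t)=\max_{\gamma\in\mathcal B}\Phi(t,\gamma).$$

Write $v_k=1/(1+r_k)$. By Lemma A.2, $r_k\in[0,\bar J-1]$. For $v=1/(1+r)$, we have
$$\mathsf I_\gamma(\mu^v)=\log\frac{1+r+\gamma}{1+r},\qquad\mathsf M_\gamma(\mu^v)=\frac1{1+r+\gamma},\qquad\mathbb E\mathsf P_0(\mu^v)=\log(1+r)-I_\rho(r).$$
For the last identity, note that $\mu^v$ is distributed as the posterior of $Z\sim\mathcal{CN}(0,1)$ given $Y=\sqrt rZ+W$. Then
$$\mathbb E\mathsf P_0(\mu^v)=I(\arg Z;Y)=I(Z;Y)-I(|Z|;Y\mid\arg Z).$$

Inserting these values into (C.2), and applying Lemma A.3(a) to $\mu^{v_k}$, we find
$$\partial_t\Phi=(1-\theta)\sum_k\Big[c(\gamma_k)-g(\gamma_k,r_k)+O\big(e_k+\epsilon_{\bar J}(\sigma)\big)\Big],\tag{C.4}$$
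$$\partial_{\gamma_k}\Phi=(1-\theta)(1-t)\Big[\frac1{1+\gamma_k+r_*(\gamma_k)}-\frac1{1+\gamma_k+r_k}+O(e_k)\Big].\tag{C.5}$$
The implied constants here are at most one.

Let $t<1$ and let $\gamma$ maximise $\Phi(t,\cdot)$ on $\mathcal B$. We claim that $|r_k-r_*(\gamma_k)|\le Ce_k$ for every $k$.

- If $\gamma_k$ is interior, (C.5) vanishes and the claim follows.
- If $\gamma_k=\gamma_0$, then (C.5) is non-positive, so $r_k\le r_*(\gamma_k)+Ce_k$. Also $r_k\ge0=r_*(\gamma_k)$.
- If $\gamma_k=\bar J\gamma_0$, then (C.5) is non-negative, so $r_k\ge r_*(\gamma_k)-Ce_k$. Also $r_k\le\bar J-1\le r_*(\gamma_k)$.

Since $g$ is Lipschitz in $r$, it follows that $|c(\gamma_k)-g(\gamma_k,r_k)|\le Ce_k$.

The function $\Phi_*$ is Lipschitz. Wherever it is differentiable, its derivative equals $\partial_t\Phi$ at any maximiser. By (C.4) and Proposition B.1,
$$|\Phi_*(1)-\Phi_*(0)|\le\epsilon_{\bar J}(\sigma)N+o(N).$$
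Letting $N\to\infty$ and then $\theta\to0$ gives
$$|\mathcal D^{\nu,\sigma}_{\rm ph}-\mathcal V^\nu|\le\epsilon_{\bar J}(\sigma)N+o(N).\tag{C.6}$$
Together with (C.3) and $\sigma\to0$, this proves (C.1) in case (R).

**Step 4: case (I).** Let $p_a^\delta$ be the density proportional to $e^{-\delta y^2}(p_a*\mathcal N(0,\delta))(y)$, standardised to mean zero and variance one.

The potential of $p_a*\mathcal N(0,\delta)$ has second derivative in $[0,1/\delta]$. Its third derivative is $-\delta^{-3}$ times the third cumulant of a log-concave posterior of variance at most $\delta$, so it is bounded. Independent sources with densities $p_a^\delta$ therefore satisfy (R), with $L$ depending on $\delta$.

As $\delta\to0$, we have $p_a^\delta\to p_a$ in $\mathcal W_2$. Convolution does not raise Fisher information, and the Gaussian factor adds $-2\delta y$ to the score. So the Fisher information of $p_a^\delta$ is at most $3J$ for small $\delta$. Hence (C.6) holds for the approximating texture with $\bar J=3J$, independently of $\delta$.

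Couple the sources coordinate by coordinate and keep the same filters. Then $\sum_k\mathbb E|X_k-X_k^\delta|^2\le o_\delta(1)N$. Replace $X_k$ by $X_k^\delta$ one mode at a time. At each step, the laws $\mu,\mu'$ of these two variables given the other observations satisfy
$$\mathbb E\mathcal W_2^2(\mu,\mu')\le\mathbb E|X_k-X_k^\delta|^2 .$$
By (C.2) and Lemma A.3(b), for fixed $\sigma$ the quantity $\mathcal D^{0,\sigma}_{\rm ph}$ changes by $o_\delta(1)N$. So does $\mathcal D(\gamma)$, uniformly on $[\gamma_0,3J\gamma_0]^K$. Let $N\to\infty$, then $\delta\to0$, then $\sigma\to0$. Using (C.3), we obtain (1).

**Step 5: the scalar formula.** Let $A=1$ in case (I), with $\ell$ prime. After whitening, the filter only rotates each $X_k$ by a fixed angle, so we may take $x=s$.

The group $\mathrm{GL}_d(\mathbb Z/\ell\mathbb Z)$ permutes the pixels, preserves the law of $s$, and acts transitively on the non-zero frequencies. All our channels commute with complex conjugation. At a constant profile, therefore, $r_k$, $e_k$ and $\partial_{\gamma_k}\Phi$ do not depend on $k$. Steps 1–4 then apply with every maximum restricted to constant profiles.

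Finally, $|K|=(N-1)/2$ and $\mathcal D(\gamma)=ND_p(\gamma)+O(1)$, because a discarded real mode contributes at most $\frac12\log(1+\gamma)$. This proves (2). ∎

## Appendix D. Consequences of the formula

### D.1 Proof of Corollary 3

**Statement 1.** By data processing, $\mathcal D$ is non-decreasing in each $\gamma_k$. Also $c\ge0$ and $c(\gamma_0)=0$. The claim follows from Theorem 2.

**Statement 2.** Order $K$, and write $\mathsf h$ for differential entropy. Define $r_k\ge0$ by
$$\log(1+r_k)=\log(\pi e)-\mathsf h(X_k|X_{<k}),$$
so that $\mathcal D_{\rm img}=\sum_k\log(1+r_k)$. The conditional entropy power inequality in the plane [23] gives
$$\mathsf h(Y^\gamma_k|Y^\gamma_{<k})\ge \mathsf h(Y^\gamma_k|X_{<k})\ge\log(\pi e)+\log\Big(1+\frac{\gamma_k}{1+r_k}\Big).$$
For every profile, the definition of $c$ then yields
$$\mathcal D(\gamma)\le\sum_k\Big[\log(1+r_k)-\log\Big(1+\frac{r_k}{1+\gamma_k}\Big)\Big]\le\sum_k\big[\log(1+r_k)-I_\rho(r_k)+c(\gamma_k)\big].$$
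By Lemma A.1, $\mathcal D(\gamma)-\sum_kc(\gamma_k)\le\frac\pi4\mathcal D_{\rm img}$. Now apply (1).

**Statement 3.** Let $p_\eta$ be the source density. Its potential has second derivative
$$\frac1{1-\eta^2}-\frac{\eta^2\operatorname{Var}(\xi|s)}{(1-\eta^2)^2},$$
which is positive for small $\eta$. Its Fisher information satisfies $1\le J\le1/(1-\eta^2)$. So (I) holds, with $J\to1$ as $\eta\to0$.

Let $H(\eta)=\mathrm{KL}(p_\eta\|\mathcal N(0,1))$, and let $\kappa_m$ be the $m$-th cumulant of $\xi$. The Hermite expansion of the likelihood ratio is $1+\eta^m\kappa_m\mathrm{He}_m/m!+O(\eta^{m+1})$ in $L^2$. The function $(1+y)\log(1+y)-y$ is at most $y^2$, and is asymptotic to $y^2/2$ at zero. Hence
$$H(\eta)\sim\frac{\kappa_m^2\,\eta^{2m}}{2\,m!}.$$

For any side length and any constant profile, as in Step 5,
$$\mathcal D(\gamma)=N\,H\big(\eta\sqrt{\gamma/(1+\gamma)}\big)+O(1).$$
Likewise $\mathcal D_{\rm img}=NH(\eta)+O(1)$, since by the Gaussian log-Sobolev inequality a discarded real mode contributes at most $(J-1)/2$. As $\gamma_0/(1+\gamma_0)=\pi/4$ and $J\to1$, both bounds of Statement 1, divided by $\mathcal D_{\rm img}$, tend to $(\pi/4)^m$. ∎

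### D.2 Proof of Theorem 5

Write $I(\gamma)=I(X;Y^\gamma)$. Signal-to-noise ratios of independent Gaussian observations add, so
$$\mathcal D^\nu(\gamma)=\sum_k\log(1+\gamma_k)-I(\gamma+\nu)+I(\nu).$$
Thus $\mathcal V^\nu=I(\nu)-Q(\nu)$, where
$$Q(\nu)=\min_\gamma\Big\{I(\gamma+\nu)+\sum_k\big[c(\gamma_k)-\log(1+\gamma_k)\big]\Big\}.$$
We have $I(\varphi;Y')=\mathcal D^\nu_{\rm ph}-\mathcal D_{\rm ph}$. By (C.1), for fixed $\nu\in(0,1]$,
$$I(X;Y'|\varphi)=I(\nu)-I(\varphi;Y')=Q(\nu)-Q(0)+o(N).\tag{D.1}$$

Given $\varphi$, the sources have a density proportional to $e^{-V}\prod_k\rho_k$ on a convex cone in a linear subspace. This is strongly log-concave, and Gaussian observations preserve that property. By (F2), all the posterior covariances of $X$ that occur here are bounded in operator norm. By (F1), uniformly in $\gamma$,
$$I(X;Y'|\varphi)=\nu\operatorname{mmse}(X|\varphi)+O(\nu^2N),\qquad I(\gamma+\nu)-I(\gamma)=\nu\operatorname{mmse}(X|Y^\gamma)+O(\nu^2N).\tag{D.2}$$

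If $\gamma$ is asymptotically optimal, then $Q(\nu)-Q(0)\le I(\gamma+\nu)-I(\gamma)+o(N)$. Combine this with (D.1) and (D.2), divide by $\nu$, and let $N\to\infty$ and then $\nu\to0$. This gives the stated inequality.

For the converse, let $\gamma^\nu$ attain $Q(\nu)$. Then $Q(\nu)-Q(0)\ge I(\gamma^\nu+\nu)-I(\gamma^\nu)$, so
$$\operatorname{mmse}(X|\varphi)\ge\operatorname{mmse}(X|Y^{\gamma^\nu})-C\nu N-o(N).$$
Since $0\le I(\gamma+\nu)-I(\gamma)\le\nu|K|$ for all $\gamma$, the profile $\gamma^\nu$ attains the maximum in (1) up to $\nu|K|$. Letting $\nu=\nu_N\to0$ slowly enough gives an asymptotically optimal sequence for which equality holds. ∎
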